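# Flat Backgrounds: Complete Delocalization Deep in the Spectrum of the Graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small clusters and outliers are often visible only in high-index eigenvectors of the graph Laplacian. Methods that use these eigenvectors rely on the background producing no localized eigenvectors of its own. We prove this for the Gaussian kernel graph on $n$ uniform samples from any closed manifold of dimension $d\ge2$. For indices between $n^{d/(d+1)}$ and the resolution limit of the kernel, up to arbitrarily small powers of $n$, every entry of every eigenvector is at most $n^{o(1)}$ times its root mean square. The spectral embedding norm over any window of $n^{\zeta}$ such eigenvectors is asymptotically the same at all nodes, for every $\zeta>0$. No eigen-gap or ergodicity is assumed, and the degrees may be an arbitrarily small power of $n$. The corresponding statements for Laplace–Beltrami eigenfunctions are false in general: the flatness is created by sampling.

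## 1 Introduction

When a dataset consists of a few small clusters and a large manifold-like background, the leading eigenvectors of the graph Laplacian mostly describe the background. Cheng and Mishne [1] showed that the clusters can still be found through the *spectral embedding norm*, a sum of squares of many eigenvectors. Their analysis assumes that the background eigenvectors are flat [1, Assumption 1(c)]. They support this by spectral convergence and quantum ergodicity, and they caution that sampling may produce localized eigenvectors where convergence is poor.

The underlying question matters for any method that looks deep into the spectrum: *can a localized eigenvector be an artifact of sampling?* Spectral convergence cannot settle it. Even the $j$-th Laplace–Beltrami eigenfunction may have squared sup-norm of order $j^{1-1/d}$ [2].

In this paper we show that, over a polynomial range of indices, the answer is no on every closed manifold of dimension at least two (Theorem 3.1). The result follows from a local law for the graph resolvent, valid at every node and down to the eigenvalue spacing, up to a factor $n^{o(1)}$.

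The proof reveals the sample one point at a time while moving the spectral parameter toward the real axis. The squared entries of the resolvent form a Markov operator $K$, which approximately solves $\dot K=K^2-K$. This equation amplifies errors at long wavelengths. We show that the errors are small *relative to the Dirichlet form of $K$*, and that relative errors are not amplified. The resulting spreading estimate for $K$ keeps the fourth moment of the resolvent small, which in turn keeps the errors small.

Section 2 gives the setting, Section 3 the results, Section 4 the proofs, and Section 5 further comments. Two computations are left to the appendices.

**Notations.** Constants in $\lesssim$ and $O(\cdot)$ depend on the manifold and on fixed exponents. We write $a\prec b$ for $a\lesssim b\log^Cn$. An event has *overwhelming probability* if it fails with probability $O(n^{-p})$ for every $p$.

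### 1.1 Related works

Convergence of graph eigenvectors to eigenfunctions has been quantified in $L^2$ [3, 4], in stronger norms [5, 6], and at the level of fluctuations [7]. These results compare the graph with its continuum limit, so they cannot give more flatness than the limit has. For random geometric graphs of fixed dimension, linear eigenvalue statistics are studied in [8], and localization is studied numerically in [9]. We know of no earlier proof of complete delocalization for their Laplacians.

Delocalization through local laws goes back to Erdős, Schlein and Yau [10]. We borrow the characteristic flow from random matrix theory [11]. Yau and Yin [12] used it for band matrices, together with a conservation law for the unstable mode.

The closest work technically is that of Black, Drogin and Hernández [13] on the weakly disordered Anderson model. From it we take the use of an $\ell^4$ bound on the resolvent to control fluctuations. They reach spectral scales a small power below the scattering rate. Here we must reach the level spacing, which may be an arbitrarily large power of that rate. Measuring matrix concentration against a Dirichlet form is an idea from spectral sparsification [14].

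## 2 The Embedding Norm of a Sampled Manifold

### 2.1 Graph Laplacian and embedding norm

Let $M$ be a smooth closed connected submanifold of Euclidean space, of dimension $d\ge2$ and volume one. The nodes are $n$ independent uniform points of $M$. Put
$$W(x,y)=e^{-|x-y|^2/4\varepsilon^2},\qquad D_{xx}=\sum_yW(x,y),\qquad \mathrm{vol}=\sum_xD_{xx}.$$
The Laplacian $L=1-D^{-1}W$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and real eigenvectors $\psi_j$, orthonormal for the inner product given by $D$. The embedding norm of an index set $I$ is
$$S_I(x)=\sum_{j\in I}\psi_j(x)^2 .$$
A perfectly flat eigenvector has $\psi_j(x)^2=1/\mathrm{vol}$.

### 2.2 A prototypical example

Let $M$ be a round two-sphere and $\varepsilon=n^{-0.49}$, so that degrees are of order $n^{0.02}$. A zonal harmonic of index $j$ has squared value of order $\sqrt j$ at the poles. In contrast, Theorem 3.1 gives $\mathrm{vol}\cdot\psi_j(x)^2\le n^{o(1)}$ for all nodes and all $n^{0.68}\le j\le n^{0.97}$.

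## 3 Theoretical Analysis of Delocalization

### 3.1 Assumption and reduction to the manifold

**Assumption 1.** $\zeta>0$ is fixed and $n\varepsilon^d\ge n^\zeta$.

We call an index $j$ *deep* if
$$n^{\frac d{d+1}+\zeta}\le j\le n^{-\zeta}\varepsilon^{-d}.$$
The number $\varepsilon^{-d}$ counts, up to a constant, the modes that the kernel can resolve.

Call a frequency $k$ *admissible* if $n^{d/(d+1)+\zeta/2}\lesssim k^d\lesssim n^{-\zeta/2}\varepsilon^{-d}$. Fix such a $k$ and dilate $M$ by the factor $k$. From now on, integrals, the geodesic distance $r=r(x,y)$ and the operator $\Lambda=-\Delta$ refer to the dilated manifold. Its volume, the bandwidth and the volume per point are
$$V=k^d,\qquad s=k\varepsilon,\qquad \gamma=V/n .$$
We write $\delta=n^{-c}$, where $c=c(d,\zeta)>0$ may be decreased finitely many times. Admissibility gives
$$s+\gamma s^{-d}+(k\gamma)^{-1}\le\delta. \tag{1}$$

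Let $\Omega(x,y)=\Omega_y(x)=(1+r)^{-d-3}$. An operator is $O_{\rm loc}(a)$ if its kernel is $O(a\Omega)$. Such operators compose, since $\Omega*\Omega\lesssim\Omega$.

In the propositions below the sample is a Poisson process with $n$ points on average. Define
$$w=(4\pi s^2)^{-d/2}e^{-|x-y|^2/4s^2},\quad \mu=\gamma\sum_{\text{nodes }x}\delta_x,\quad \rho=\int w(\cdot,y)\,d\mu(y),\quad m=\rho\mu,\quad \nu=\mu/\rho .$$
The operator $\mathcal L=L/s^2$ is self-adjoint on $L^2(m)$, and we study it near the eigenvalue $1$. Put
$$Q=e^{(1-\Lambda)/2},\qquad U=Q(\Lambda+Q^2-1)^{-1},\qquad T_0=QU .$$
We use the same letters for these operators and their symbols.

Let $Q_nf$ be the restriction of $\rho^{-2}Qf$ to the nodes, so that $Q_n^*u=Q(u\nu)$. Set $R_\theta=(\mathcal L+Q_nQ_n^*-\theta)^{-1}$ and $T(\theta)=Q_n^*R_\theta Q_n$. The Birman–Schwinger identity is
$$(\mathcal L-\theta)^{-1}=R_\theta+R_\theta Q_n(1-T(\theta))^{-1}Q_n^*R_\theta. \tag{2}$$

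Finally, let $\varrho_d=\frac12(2\pi)^{-d}|S^{d-1}|$ and $c_B=(\pi\varrho_d)^{-1/2}$, and define
$$B_zf=(Bf)(z)=c_B\big(Uf(z),\sqrt d\,\nabla Uf(z)\big),\qquad J=2c_B^{-2}\,\mathrm{diag}(-1,I_d/d).$$

**Proposition 1 (Reduction).** *There is a real symmetric operator $H$ on $L^2(M)$, determined by the sample and equal to $1-T(1)$ with overwhelming probability, with the following properties.*

*(a) Always, $H=1-T_0+O_{\rm loc}(\delta)$.*

*(b) With overwhelming probability, adding a point at any $z$ changes $H$ by $\gamma B_z^*JB_z+O(\gamma\delta\,\Omega_z\otimes\Omega_z)$.*

*(c) $\mathbb EH=1-T_0-T_1(\Lambda)+O_{\rm loc}(k^{-3/2})$, where $T_1$ is real and is $O(\delta)$ in every Schwartz seminorm.*

### 3.2 Local law and flatness

Define the diagonal matrix
$$\Xi=c_B^2\varrho_d\int_0^\infty \mathrm{diag}(1,\sigma I_d)\,\frac{U(\sigma)^2\sigma^{d/2-1}}{1-T_0(\sigma)-i0}\,d\sigma .$$
Since $U(1)=1$ and $T_0'(1)=-1$, we have $\operatorname{Im}\Xi=1$. Also,
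$$B^*J\Xi JB=U^2\big(\sigma_0+\sigma_1(\Lambda-1)\big)$$
for constants $\sigma_0,\sigma_1$ with $\operatorname{Im}\sigma_0>0$.

Take $t_*\asymp n^{\zeta/4}/V$ and $t_0=t_*+\gamma$. Then $(Vt_*)^{-1}+t_*/\gamma\le\delta$. Put
$$\Sigma=B^*J\Xi JB+t_0^{-1}\big(\mathbb EH-1+T_0+T_1(\Lambda)\big).$$
The second summand is real symmetric and $O_{\rm loc}(\delta)$.

**Proposition 2 (Local law for $H$).** *With overwhelming probability, the kernel of $\Gamma=B(H-t_*\Sigma)^{-1}B^*$ is $O(1)$, and $\Gamma_{xx}=\Xi+O(n^{-c})$ for all $x$.*

Let $E_j=\lambda_j/s^2$, and let $\tilde\psi_j$ be $\psi_j$ normalized in $L^2(m)$.

**Proposition 3 (Local law for the graph).** *With overwhelming probability, for all admissible $k$, all nodes $x$, all $E\in[\frac12,2]$ and $\eta=n^{\zeta/4}/V$,*
$$\sum_j\frac{\eta\,\tilde\psi_j(x)^2}{(E_j-E)^2+\eta^2}=\pi\varrho_dE^{d/2-1}+O(n^{-c}).$$

The main result concerns the original sample of exactly $n$ points.

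**Theorem 3.1 (Complete delocalization).** *Under Assumption 1 there is $c>0$ such that, with overwhelming probability, the following hold for all deep $j$ and all nodes $x$.*

*(i) $\psi_j(x)^2\lesssim n^\zeta/\mathrm{vol}$.*

*(ii) For every interval of indices $I$ with largest element $j$ and $|I|\ge n^\zeta$,*
$$S_I(x)=\big(1+O(n^{-c})\big)\,\frac{|I|}{\mathrm{vol}} .$$

*(iii) If $n^\zeta\le l=o(j)$, then $\lambda_{j+l}-\lambda_j=(1+o(1))\frac{2l}{dj}\lambda_j$.*

Decreasing $\zeta$ only weakens the hypotheses, so the loss in (i) is $n^{o(1)}$. In particular, no set of $n^{1-a}$ nodes, with $a>0$ fixed, carries a non-vanishing share of a deep eigenvector.

In [1, Proposition 1], flatness is used only to bound the embedding norm on the background. Part (ii) with $I=\{1,\dots,j\}$ proves that bound, with asymptotic equality. Part (iii) shows that the background has no eigen-gap in this range larger than $n^{o(1)}$ mean spacings.

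### 3.3 Extension to the unnormalized Laplacian

The proof also covers $D-W$, with Euclidean-normalized eigenvectors and $n$ in place of $\mathrm{vol}$. One takes $m=\mu$ and $Q_n=\rho^{-1}Q$. An added point then contributes mass $\gamma$ rather than $2\gamma$, which halves the first entry of $J$. The rest of the argument uses only that the two blocks of $J$ are nonzero real scalars.

## 4 Proofs

### 4.1 Standard tools

**(F1) Hadamard parametrix** [15, §§17.4–17.5]. Put $f^\flat(r)=(2\pi)^{-d}\int e^{ir\xi_1}f(|\xi|^2)\,d\xi$. Suppose that $|f^{(i)}(\sigma)|\lesssim k^{(1-c)(i+1)}(1+\sigma)^{-p}$ for all $i,p$. Expressing $f(\Lambda)$ through the wave group gives, for each $p$ and $N$ large,
$$f(\Lambda)(x,y)=\sum_{i<N}k^{-2i}h_i(x,y)\,(f^{(i)})^\flat(r)+O(k^{-p})\quad\text{in }C^p .$$
The $h_i$ are fixed smooth functions on the undilated $M\times M$, supported near the diagonal, and $h_0=1+O(r^2/k^2)$. In particular, for Schwartz $f$ the kernel and its derivatives decay rapidly in $r$, and the kernel equals $f^\flat(r)+O(k^{-2}(1+r)^{-p})$.

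**(F2)** The heat kernel bound gives $\mathbf 1_{[0,\xi^2]}(\Lambda)(x,x)\lesssim\xi^d+V^{-1}$. Moreover,
$$R^{-d}\iint_{r\le R}|a_x-a_y|^2\lesssim\langle a,\min(1,R^2\Lambda)a\rangle ,$$
and the reverse inequality holds when $R\ll k$. For the first direction, split $a$ at frequency $1/R$. For the second, split it into a smooth average over $R$-balls and a remainder.

**(F3) Oscillatory integrals** [16, Ch. IX]. An operator with kernel $e^{iR\phi(x,y)}a(x,y)$, where $a$ is smooth and compactly supported and $\nabla_x\nabla_y\phi\ne0$ on its support, has $L^2$ norm $O(R^{-1/2})$.

**(F4) Matrix Freedman inequality** [17, 18]. Consider a matrix martingale started at zero, of dimension $n^{O(1)}$. If its jumps have norm at most $b$ and both predictable quadratic variations have norm at most $v^2$, then its norm stays $\prec v+b$ with overwhelming probability.

Suprema over points of $M$ are handled by nets, since all kernels involved have Lipschitz constants $n^{O(1)}$.

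### 4.2 Proof of Proposition 1

Partition $M$ into cells of diameter at most $\delta s$ and volume $\gtrsim(\delta s)^d$. Call the sample *regular* if the $\mu$-mass of each cell is within a factor $1\pm\delta$ of its volume. By (1) and Chernoff's bound, with probability $1-O(e^{-n^c})$ the sample is regular and remains so after any one point is added. For a regular sample,
$$\Big|\int F\,d\mu-\int F\,dx\Big|\lesssim\delta\int\sup_{B(x,s)}\big(|F|+s|\nabla F|\big)\,dx. \tag{3}$$

Let $\mathsf E=e^{-s^2\Lambda}$. By (F1) at frequency $1/\varepsilon$, for every $p$,
$$|w-\mathsf E|+s|\nabla(w-\mathsf E)|\lesssim\delta s^{-d}(1+r/s)^{-p}. \tag{4}$$
Hence $\rho=1+O(\delta)$ and $|\nabla\rho|\lesssim1/s$.

Write $q_y=Q(\cdot,y)$. The column $u_y=(R_\theta Q_n)(\cdot,y)$ is characterized by $\mathfrak a(\phi,u_y)=\int\phi q_y\,d\nu$ for all $\phi$, where
$$\mathfrak a(\phi,u)=\frac1{2s^2}\iint w\,(\phi(x)-\phi(x'))(u(x)-u(x'))\,d\mu\,d\mu-\theta\!\int\!\phi u\,dm+\int\!\phi\,Q^2(u\nu)\,d\nu .$$

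**Lemma 1.** *Let the sample be regular, $|\theta|\le2$ and $\operatorname{Re}\theta\le\frac32$. Then $R_\theta$ exists. Moreover, $u_y$ extends to $M$ so that, with $U_\theta=Q(\Lambda+Q^2-\theta)^{-1}$ and any $p$,*
$$|u_y-U_\theta(\cdot,y)|+|\nabla(u_y-U_\theta(\cdot,y))|\lesssim\delta(1+r)^{-p}.$$

*Proof.* Let $u$ solve the equation with source $\iota q_y$, where $\iota\in\{0,1\}$. Extend $u$ to $M$ by the formula it satisfies at the nodes:
$$(1-s^2\theta)u=\rho^{-1}\!\int wu\,d\mu+s^2\rho^{-2}\big(\iota q_y-Q^2(u\nu)\big).$$
Put $\omega=(1+r(\cdot,y))^{-p}$, $\|u\|_\omega=\sup(|u|+|\nabla u|)/\omega$ and $N=\|u\|_\omega+\iota$. Differentiating and using (3) and (4),
$$\nabla u(x)=\int\nabla_xw(x,x')\,(u(x')-u(x))\,d\mu(x')+O(\delta N\omega)=\nabla\mathsf Eu(x)+O(\delta N\omega).$$
Also $|u-\mathsf Eu|\lesssim sN\omega$. Thus $\|u-\mathsf Eu\|_\omega\lesssim\delta N$.

Next put $\Lambda_s=(1-\mathsf E)/s^2$ and
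$$\phi^\sharp(x)=\sup_{x'}\,(|\phi|+|\nabla\phi|)(x')\,(1+r(x,x')/s)^{-p-d-1}.$$
Applying (3) and (4) to each term of the equation gives
$$\Big|\int\phi\,\big((\Lambda_s+Q^2-\theta)u-\iota q_y\big)\Big|\lesssim\delta N\int\omega\phi^\sharp .$$

Take for $\phi$ the kernel $f(\Lambda)(x,\cdot)$ or its $x$-gradient, where $f(\Lambda)=\mathsf E(\Lambda_s+Q^2-\theta)^{-1}$. Since $\sigma+e^{1-\sigma}\ge2$, the symbol satisfies $|f^{(i)}|\lesssim(1+\sigma)^{-1-i}(1+s^2\sigma)^{-p'}$ for all $i,p'$. By (F1), its dyadic piece at frequency $2^l$, with at most one derivative in each variable, has kernel
$$O\big(2^{ld}(1+2^lr)^{-p'}(1+2^ls)^{-p'}\big).$$
Summing over $l$ gives $\int\omega\phi^\sharp\prec\omega(x)$. Hence $\|\mathsf Eu-\iota f(\Lambda)q_y\|_\omega\prec\delta N$.

Finally, $fQ-U_\theta=O(s^2)$ as a Schwartz symbol. Therefore $\|u-\iota U_\theta(\cdot,y)\|_\omega\prec\delta N$. For $\iota=0$ this forces $u=0$, so $R_\theta$ exists. For $\iota=1$ it gives $N\lesssim1$ and the claim. ∎

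Set $H=1-T(1)$ for regular samples and $H=1-T_0$ otherwise. Write $T=T(1)$. Since $T(x,y)=\int q_yu_x\,d\nu$, Lemma 1 and (3) show that
$$|\nabla_y^i(T-T_0)(x,y)|\lesssim\delta(1+r)^{-p}\quad\text{for all }i,p. \tag{5}$$
This proves (a).

For (b), use primes for the sample with $z$ added. Testing the equation for $u_x$ against $u'_y$, and conversely, gives
$$(T'-T)(x,y)=\int(q_xu_y'+q_yu_x)\,d(\nu'-\nu)-(\mathfrak a'-\mathfrak a)(u_x,u_y').$$
The measure $\nu'-\nu=\gamma\delta_z/\rho'-\gamma w(\cdot,z)\mu/(\rho\rho')$ has total mass $O(\gamma\delta)$ and is concentrated at distance $O(s)$ from $z$. So every term containing it is $O(\gamma\delta\,\Omega_z(x)\Omega_z(y))$.

Up to the same error, the mass term of $\mathfrak a'-\mathfrak a$ is $-2\gamma U(z,x)U(z,y)$, and the energy term is
$$\frac\gamma{s^2}\int w(z,\cdot)\,(u_x-u_x(z))(u'_y-u'_y(z))\,d\mu=2\gamma\,\nabla_zU(z,x)\cdot\nabla_zU(z,y).$$
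This proves (b). Part (c) is proved in Appendix A. ∎

### 4.3 Proof of Proposition 2

Fix $\delta$ so that Proposition 1 and Lemma 2 below hold, and put $\beta=\delta^{1/(10d)}$.

**Step 1. The flow.** Give the points independent marks, uniform in $[t_*,t_0]$. Let $H_t$ be the conditional expectation of $H$ given the points with marks at least $t$. We decrease $t=t_0e^{-\tau}$ from $t_0$ to $t_*$, so that $\tau\lesssim\log n$. Then $H_t$ is a martingale running from $\mathbb EH$ to $H$.

Points appear at rate $t\gamma^{-2}dz\,d\tau$. A point at $z$ adds an operator $Y_z$, the conditional expectation of the increment in Proposition 1(b). Between jumps, $H_t$ moves by the compensating drift. By Doob's inequality, the conditional probability of the exceptional event in (b) stays negligible. So with overwhelming probability, at all times,
$$Y_z=\gamma B_z^*JB_z+O(\gamma\delta\,\Omega_z\otimes\Omega_z).$$
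We stop the process if this fails.

Put $G=(H_t-t\Sigma)^{-1}$ and $\Gamma=BGB^*$. The inverse exists because $H_t-t\Sigma$ is a compact perturbation of the identity whose imaginary part $-tB^*J^2B$ is strictly negative. We have $\Gamma_{yx}=\Gamma_{xy}^{\mathsf T}$ and the Ward identity
$$\operatorname{Im}\Gamma=t\,\Gamma J^2\Gamma^*=t\,\Gamma^*J^2\Gamma. \tag{6}$$
Since $H_t-t\Sigma=1-UQ+O_{\rm loc}(\delta)$, a Neumann series gives $G=(1+GUQ)(1+O_{\rm loc}(\delta))$. This identity and its transpose yield
$$BG=O_{\rm loc}(1)+\Gamma\,O_{\rm loc}(1),\qquad G=1+O_{\rm loc}(1)+O_{\rm loc}(1)\,\Gamma\,O_{\rm loc}(1). \tag{7}$$
In particular $|BG(x,z)|\lesssim g_z(x)$, where
$$g_z(x)^2=\Omega(x,z)+\int|\Gamma_{xy}|^2\,\Omega(y,z)\,dy .$$

While $\Gamma$ has a bounded kernel, a jump changes $G$ by $-G\hat Y_zG$, with $\hat Y_z=Y_z-Y_zGY_z+O(\gamma^3\Omega_z\otimes\Omega_z)$. So the jumps of $\Gamma$ are
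$$\Delta^z_{xy}=-\gamma\,\Gamma_{xz}J\Gamma_{zy}+O\big(\gamma\delta\,g_z(x)g_z(y)\big). \tag{8}$$
After compensating the jumps, the drift of $\Gamma$ per unit of $\tau$ is $Z=t\,BGXGB^*$, where
$$X=\gamma^{-2}\!\int(Y_z-\hat Y_z)\,dz-\Sigma=\int B_z^*J(\Gamma_{zz}-\Xi)JB_z\,dz+O_{\rm loc}(\delta). \tag{9}$$

**Step 2. The quantities to be controlled.** We use test functions whose value $a_x$ is a complex matrix acting on $\mathbb R\oplus T_xM$. Put
$$(a,b)=\operatorname{tr}(a^*J^2b)/\operatorname{tr}J^2,\qquad\langle a,b\rangle=\int(a_x,b_x)\,dx .$$
The scalar part of $a$ is $a^\parallel=\Pi a=(1,a)$, and $a^\perp=a-a^\parallel$. Define the seminorm
$$\|a\|_t^2=\|a^\perp\|_2^2+\big\langle a^\parallel,\min(1,\Lambda/\gamma t)\,a^\parallel\big\rangle\ \le\ \|a\|_2^2 .$$
For an operator, $\|\cdot\|_t$ denotes the norm of its sesquilinear form in this seminorm.

With $\kappa_{xy}=\sqrt t\,\Gamma_{xy}J$, define integral operators $K$ and $K'$ by
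$$K_{xy}b=\kappa_{xy}b\,\kappa_{xy}^*,\qquad K'_{xy}b=\kappa_{xy}b\,\kappa_{xy}^{\mathsf T}.$$
By (6),
$$(K1)_x=\operatorname{Im}\Gamma_{xx},\qquad\big((K^*1)_x,b\big)=\operatorname{tr}(J\operatorname{Im}\Gamma_{xx}\,Jb)/\operatorname{tr}J^2. \tag{10}$$
So $K$ and $K^*$ nearly fix the constant function $1$. We now correct $K$ so that they fix it exactly.

Write $\partial a=a^\parallel_y-a^\parallel_x$. For a kernel $Y$ such that $(1,Y_{xy}1)$ is symmetric in $x,y$, put
$$[Y](a,b)=\iint(a_x^\perp,Y_{xy}b^\perp_y)+\partial b\,(a_x^\perp,Y_{xy}1)-\overline{\partial a}\,(1,Y_{xy}b_y^\perp)-\tfrac12\overline{\partial a}\,\partial b\,(1,Y_{xy}1). \tag{11}$$
This form does not change when scalar constants are subtracted from $a$ and $b$. Expanding and using the symmetry,
$$[Y](a,b)=\iint(a_x,Y_{xy}b_y)-b_x^\parallel\big(a_x^\perp+\tfrac12a_x^\parallel,Y_{xy}1\big)-\overline{a_y^\parallel}\,\big(1,Y_{xy}(b_y^\perp+\tfrac12b_y^\parallel)\big). \tag{12}$$
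Let $\hat K$ be the operator of the form $[K]$, and put $A=1-\Pi-\hat K$. Then $A1=A^*1=0$. Inverses of such operators are taken on $1^\perp$.

Let $\Gamma^0$ and $A_0$ be the initial values. With $\alpha=e^{-\tau}$, put
$$\bar A=A_0\big(\alpha+(1-\alpha)A_0\big)^{-1},\qquad F(x)=t\int|\Gamma_{xy}|^4dy .$$
The operator $\bar A$ solves $d\bar A/d\tau=\bar A-\bar A^2$. We stop the process as soon as one of the following fails:
$$\sup_{x,y}|\Gamma_{xy}-\Gamma^0_{xy}|\le\beta^{1/3},\quad\sup_xF\le\beta,\quad\|A-\bar A\|_t\le\beta^{1/5},\quad\|K'\|_{2\to2}\le\beta^{1/5}. \tag{13}$$
We will show that, with overwhelming probability, all four bounds improve by a power of $\beta$, up to and including the stopping time. The process then reaches $t_*$, which proves the proposition.

**Step 3. Initial values.** The next lemma is proved in Appendix B.

**Lemma 2.** *We have $\Gamma^0_{xx}=\Xi+O(\delta)$. There are a constant $c_*\neq0$ and $\xi_0=1+O(\delta)$, with $\operatorname{Im}\xi_0\asymp\gamma$, such that for every $p$*
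$$\Gamma^0_{xy}=(1+r)^{-\frac{d-1}2}\Big[c_*e^{i\xi_0r}\,\mathbf v(\nabla_xr)\,\mathbf v(\nabla_yr)^{\mathsf T}+O\big((\delta+\tfrac1{1+r})(1+\gamma r)^{-p}\big)\Big].$$
*Here $\mathbf v(e)=(1,i\sqrt d\,e)$, and the main term is omitted beyond the injectivity radius.*

Integration gives $F\prec\gamma$ initially. In $K'$, the error terms contribute norm $\prec\delta$ by Schur's test. The mixed Hessian of the distance has rank $d-1\ge1$. So by (F3), after rescaling, the part of the main term with $r\asymp R$ has norm $\lesssim\gamma R^{1/2}e^{-c\gamma R}$. Thus $\|K'\|\prec\delta^{1/2}$ initially.

We claim that $A_0$ is bounded and coercive:
$$\|A_0\|_{t_0}\lesssim1,\qquad\operatorname{Re}\langle a,A_0a\rangle\gtrsim\|a\|_{t_0}^2. \tag{14}$$
The first bound follows from (11), Lemma 2 and (F2). For the second, expand the square below, in the norm of $(\cdot,\cdot)$, and use (10):
$$\operatorname{Re}\langle a,A_0a\rangle=\mathcal D(a)+O(\delta)\|a^\perp\|_2^2,\qquad\mathcal D(a)=\tfrac12\iint|a_x\kappa_{xy}-\kappa_{xy}a_y|^2 .$$
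For $\frac1{2\gamma}\le r\le\frac1\gamma$ we have $|\kappa_{xy}|^2\asymp\gamma^d$, and up to relative error $O(\delta)$ the matrix $\kappa_{xy}$ has range $\mathbb C\mathbf v(\nabla_xr)$. Project on the left onto the orthogonal complement of this line. Writing $\pi_e$ for the projection onto $\mathbf v(e)^\perp$, we obtain
$$\mathcal D(a)+\delta^2\|a\|_{t_0}^2\gtrsim\int_M\int_{S^{d-1}}|\pi_e\,a_x^\perp\mathbf v(e)|^2\,de\,dx\gtrsim\|a^\perp\|_2^2 .$$
The last step holds because a matrix having every $\mathbf v(e)$ as an eigenvector is scalar. Indeed, the eigenvalue is constant on the connected sphere, and the $\mathbf v(e)$ span.

Finally, $|\kappa_{xy}|^2\gtrsim\gamma^d$ for $C\le r\le1/\gamma$. By (F2), the pairs with $r<C$ are negligible, and
$$\|a^\parallel\|_{t_0}^2\lesssim\iint|\partial a|^2|\kappa_{xy}|^2\lesssim\mathcal D(a)+\|a^\perp\|_2^2.$$
This proves (14).

The dual norms satisfy $\|f\|_{t,*}^2\asymp\|f\|_2^2+\alpha\|f\|_{t_0,*}^2$. By (14), the operator $\bar A^{-1}=\alpha A_0^{-1}+1-\alpha$ is bounded and coercive for $\|\cdot\|_{t,*}$. Hence $\|\bar A\|_t\lesssim1$, uniformly in $\tau$.

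**Step 4. Consequences of (13).** By (6), (10) and Lemma 2, both $K1$ and $K^*1$ equal $1+O(\beta^{1/3})$. In either variable,
$$\|g\|_\infty\lesssim1,\qquad\|g\|_2^2\lesssim1/t,\qquad\|g\|_4^4\lesssim\beta/t,$$
and the same bounds hold for $\Gamma_{xy}$. Also $g_z(x)\lesssim\beta^{1/3}$ when $r(x,z)\ge R_0:=\beta^{-2/3}$. As an operator, $\Gamma$ satisfies
$$\|\Gamma\|_{2\to2}\lesssim t^{-1},\qquad\|\Gamma\|_{4/3\to2}\lesssim t^{-3/4},\qquad\|\Gamma\|_{4/3\to4}\lesssim\beta^{1/6}t^{-1/2}. \tag{15}$$
The first bound follows from (6), and the second by interpolation with $\|\Gamma\|_{1\to2}\lesssim t^{-1/2}$.

For the third, split the kernel at height $\beta^{1/3}$. The large part has rows and columns of $L^2$ norm at most $\beta^{1/6}t^{-1/2}$, so Young's inequality applies to it. Their $L^1$ norms are at most $1/t$. Hence the small part has $2\to2$ norm $O(1/t)$ and $1\to\infty$ norm at most $\beta^{1/3}$, and we interpolate.

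Since $\|A\|_t\lesssim1$, formula (11) for scalar functions, together with (F2), gives
$$t\iint|a_x-a_z^\parallel|^2\big(|\Gamma_{xz}|^2+g_z(x)^2\big)\,dx\,dz\lesssim\|a\|_t^2. \tag{16}$$

Lastly, every test function splits as
$$a=\text{const}+a'+a'',\qquad\|a'\|_\infty^2\prec\gamma t\,\|a\|_t^2,\qquad\|a''\|_2\le\|a\|_t. \tag{17}$$
Take for $a'$ the part of $a^\parallel$ with $0<\Lambda\le\gamma t$. By (F2), $\|a'\|_\infty^2\lesssim\|a\|_t^2\sum\gamma t\,\xi^{d-2}$, summed over dyadic $\xi$ with $1/k\lesssim\xi\le1$. This gives (17) because $d\ge2$.

**Step 5. The drift of $A$.** We show that it equals $A-A^2+O(\beta^{1/3})$ in $\|\cdot\|_t$. There are three contributions to the drift of $\hat K$.

*The factor $t$* contributes $-\hat K$.

*The drift $Z$* contributes only an error. Indeed $X=O_{\rm loc}(\beta^{1/3})$, so the rows and columns of $Z$ have $L^2$ norm $O(\beta^{1/3}t^{-1/2})$. For scalar $a$,
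$$[Z,a]=t\big([BG,a]XGB^*+BG[X,a]GB^*+BGX[GB^*,a]\big).$$
We have $\|BG\|\lesssim1/t$, and $\|[BG,a]\|_{\rm HS}\lesssim t^{-1/2}\|a\|_t$ by (16). Row $x$ of $[X,a]GB^*$ has norm $\lesssim\beta^{1/3}t^{-1/2}\int\Omega(x,y)|a_x-a_y|\,dy$. With (F2), this gives $\|[Z,a]\|_{\rm HS}\lesssim\beta^{1/3}t^{-1/2}\|a\|_t$. By Cauchy–Schwarz in (11), and (16), the contribution is $O(\beta^{1/3})$.

*The terms quadratic in the jumps* contribute $\int[K_{\cdot z}K_{z\cdot}](a,b)\,dz+O(\delta)\|a\|_t\|b\|_t$, by (8) and (16). For each $z$ this kernel has the required symmetry, because $|J\Gamma_{xz}J\Gamma_{zy}J|_{\rm HS}$ is symmetric in $x,y$.

Subtract $a_z^\parallel$ and $b_z^\parallel$ from $a$ and $b$, and apply (12). Its first term gives
$$\langle K^*a-a^\parallel K^*1,\ Kb-b^\parallel K1\rangle .$$
By (12) for $K$ itself, these two factors are $\hat K^*a+O(\beta^{1/3}|a^\perp|)$ and $\hat Kb+O(\beta^{1/3}|b^\perp|)$. Their $L^2$ norms are $\lesssim\|a\|_t$ and $\lesssim\|b\|_t$.

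In the second term of (12), integrate in $y$ and replace $(K1)_z$ by $1$. In the third, integrate in $x$ and replace $(K^*1)_z$ by $1$. By (16), these replacements cost $O(\beta^{1/3})\|a\|_t\|b\|_t$. By (11), the results are $\langle a,\hat K\Pi b\rangle$ and $\langle\Pi a,\hat Kb\rangle$.

The drift of $\hat K$ is therefore $\hat K^2+\hat K\Pi+\Pi\hat K-\hat K=A^2-A$, up to $O(\beta^{1/3})$, as claimed. The same three contributions, with errors estimated by Schur's test, show that the drift of $K'$ is $K'^2-K'+O(\beta^{1/3})$ in the $L^2$ operator norm.

**Step 6. The martingale part of $A$.** Let $N_z$ be the jump of $[K]$ caused by a point at $z$, and let $\|b\|_t=1$. We may assume $b=b'+b''$ as in (17), and we may subtract any scalar constant from $a$. We estimate the terms of (12).

The kernel $\Delta^z$ is an integral of products of columns of $BG$ at points $z',z''$, with weight $O(\gamma\,\Omega_z(z')\Omega_z(z''))$. So the part of the first term that is linear in $\Delta^z$ is at most a constant times
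$$\gamma t\,\|ag_z\|_2\Big(\|\Gamma\|_{2\to2}\|b'\|_\infty t^{-1/2}+\|\Gamma\|_{4/3\to2}\|b''\|_2(\beta/t)^{1/4}\Big)\lesssim\gamma\beta^{1/4}\|ag_z\|_2 .$$
The quadratic part is $\lesssim\gamma^2\|ag_z\|_2\|bg_z\|_2\lesssim\gamma^2\|ag_z\|_2$.

By (10), the other two terms involve only the jump of $\operatorname{Im}\Gamma_{xx}$, so they are $\lesssim\gamma\int|a||b|\,g_z^2$. Use (17) again, and the bound $g_z\lesssim\beta^{1/3}$ outside $B(z,R_0)$. Altogether,
$$|N_z(a,b)|\lesssim\gamma\Big(\beta^{1/4}\|ag_z\|_2+\|a\|_{L^2(B(z,R_0))}\Big). \tag{18}$$

Subtracting the constant in (17) from $a$ shows that $\|N_z\|_t\lesssim\gamma$. Subtracting $a_z^\parallel$ instead, and using (16) and (F2), gives
$$t\gamma^{-2}\int\sup_{\|b\|_t=1}|N_z(a,b)|^2dz\lesssim(\beta^{1/2}+tR_0^d)\|a\|_t^2\lesssim\beta^{1/2}\|a\|_t^2 .$$
The same holds with $a$ and $b$ exchanged. These are the two quadratic variations required in (F4).

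The dimension is effectively polynomial. Each form is the sum of an integral operator and a multiplication operator, with Lipschitz constants $n^{O(1)}$. Restrict it to functions that are constant, in local frames, on cells of diameter $n^{-C}$. Up to negligible errors, cross terms with the orthogonal complement vanish, and on that complement only the multiplication operator acts. Its norm is already detected by functions supported on single cells.

On a unit interval of $\tau$ the seminorms $\|\cdot\|_t$ are comparable. So by (F4), the martingale part of $A$ on each such interval is $\prec\beta^{1/4}$ in $\|\cdot\|_t$. For $K'$ only the first term of (12) occurs, with $b=b''$. Its martingale part is therefore $\prec\beta^{1/4}$ in the $L^2$ operator norm.

**Step 7. The last two bounds in (13) improve.** For $K'$, the linear term $-K'$ is damping and $\|K'^2\|\le\beta^{2/5}$. Hence $\|K'\|\prec\beta^{1/4}$.

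For $A$, work on a unit interval starting at $\tau_1$. Subtract from $A$ its martingale part and its accumulated drift error, and call the result $\tilde A$. Then $\|A-\tilde A\|_t\prec\beta^{1/4}$. The norm $\|\cdot\|_t$ is submultiplicative, because $\|a\|_t\le\|a\|_2$. So $d\tilde A/d\tau=\tilde A-\tilde A^2$ with error $\prec\beta^{1/4}$.

Since $\tilde A$ is close to $\bar A$, its inverse is bounded for the dual norm. For the inverse, the equation is linear:
$$\frac d{d\tau}(\tilde A^{-1}-1)=-(\tilde A^{-1}-1)+\text{error}.$$
Thus $A^{-1}-1=e^{-(\tau-\tau_1)}(A_{\tau_1}^{-1}-1)$, up to a form of size $\prec\beta^{1/4}$ in $\|\cdot\|_{t,*}$.

Now iterate over the $O(\log n)$ unit intervals. An error made at an earlier scale $t'\ge t$ is multiplied by $t/t'$, and
$$(t/t')\,\|f\|_{t',*}^2\le\|f\|_{t,*}^2 .$$
So the errors add without amplification. We conclude that $A^{-1}-\bar A^{-1}$ is $\prec\beta^{1/4}$ in the dual norm, and hence $\|A-\bar A\|_t\prec\beta^{1/4}$.

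**Step 8. The bound on $F$ improves.** Fix $x$. The factor $t$ contributes $-F$ to the drift of $F(x)$. By (15) and duality, $\|Z_{x\cdot}\|_4\lesssim\beta^{1/3}t^{-1/4}$, so $Z$ contributes $O(\beta^{13/12})$.

The terms nonlinear in a jump are $\lesssim t\int(|\Gamma_{xy}|^2|\Delta^z_{xy}|^2+|\Delta^z_{xy}|^4)\,dy$. Put $f(y)=|\Gamma_{xy}|^2$ and $f_1(y)=g_y(x)^2$. Then
$$t\|f\|_2^2=F,\qquad t\|f_1\|_2^2\lesssim F+t,\qquad\|f\|_1\lesssim1/t.$$
The nonlinear terms contribute at most $Ct\langle f,Kf_1\rangle+O(\delta)$ to the drift. By (13), as a form on scalar functions, $K=1-\bar A+O(\beta^{1/5})$ in the $L^2$ operator norm.

We have $1-\bar A=\alpha(1-A_0)(\alpha+(1-\alpha)A_0)^{-1}$. So (14) gives
$$\|(1-\bar A)^*f\|_2^2\lesssim\Big\langle f,\frac{\alpha}{\alpha+\min(1,\Lambda/\gamma t_0)}f\Big\rangle\le(\alpha+c_0^2)\|f\|_2^2+\|\mathbf 1_{[0,\gamma t/c_0^2]}(\Lambda)f\|_2^2$$
for any constant $c_0>0$. By (F2), $t$ times the last term is $\lesssim c_0^{-d}\gamma+(Vt)^{-1}\lesssim\delta$. Choosing $c_0$ small, the total drift of $F$ is at most
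$$\big(Ce^{-\tau/2}-\tfrac12\big)F+O(\beta^{13/12}).$$

The jumps of $F$ are $O(\gamma\beta)$. The part of a jump that is linear in $\Delta^z$ is
$$\lesssim\gamma t\,g_z(x)\,\big(\Omega*|GB^*v|\big)(z),\qquad v(y)=|\Gamma_{xy}|^2\,\Gamma_{xy}^* .$$
Here $\|v\|_{4/3}\le(\beta/t)^{3/4}$. By (7) and the third bound in (15), the variance rate of this part is
$$\lesssim t^3\,(\beta/t)^{1/2}\cdot\beta^{1/3}t^{-1}\cdot(\beta/t)^{3/2}=\beta^{7/3}.$$
The nonlinear part has variance rate $O(\gamma^2\beta^2)$. So the martingale is $\prec\beta^{7/6}$. Since $e^{-\tau/2}$ is integrable, Gronwall's inequality gives $F\prec\beta^{13/12}$.

**Step 9. The first bound in (13) improves.** Each entry $\Gamma_{xy}$ has jumps $O(\gamma)$ and variance rate $\lesssim t\int g_z(x)^2g_z(y)^2dz\lesssim\beta$. Its martingale part is therefore $\prec\beta^{1/2}$.

Put $e_x=\Gamma_{xx}-\Xi$. By (9), the drift of $e$ is $K'e+O(\delta)$. Choose a fixed $q\ge2$ with $V^{1/q}\le\beta^{-1/10}$. Since $K'$ is bounded on $L^\infty$, interpolation gives
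$$\|K'\|_{q\to q}\lesssim\beta^{2/(5q)}=o(1/\log n).$$
Gronwall's inequality in $L^q$ now yields $\|e\|_q\prec V^{1/q}\beta^{1/2}\le\beta^{2/5}$.

For any $x,y$, the function $z\mapsto t|\Gamma_{xz}||\Gamma_{zy}|$ is bounded in both $L^1$ and $L^\infty$. So the drift of $\Gamma_{xy}$ is $\lesssim\|e\|_q+\delta$. Hence $\sup|\Gamma-\Gamma^0|\prec\beta^{2/5}$.

All four bounds in (13) have improved, and the proof is complete. ∎

### 4.4 Proof of Proposition 3

Take $t=t_*$ and $\theta=1+t\sigma_0$. By Lemma 1,
$$T(\theta)-T(1)=t\sigma_0\,Q_n^*R_1R_\theta Q_n=t\sigma_0U^2+O_{\rm loc}(\delta t).$$
Therefore $1-T(\theta)=G^{-1}+P$, where $P=t\sigma_1U^2(\Lambda-1)+O_{\rm loc}(\delta t)$. Now $U(\Lambda-1)=Q(1-T_0)$ and $(1-T_0)G=1+O_{\rm loc}(\delta)G$. Hence
$$PG=O_{\rm loc}(t)+O_{\rm loc}(\delta t)\,G,\qquad\|PG\|\lesssim\delta .$$

For a node $x$, let $f=(R_\theta Q_n)(x,\cdot)=U(x,\cdot)+O(\delta\Omega_x)$. By (6) and (7), $\|Gf\|_2\lesssim t^{-1/2}$. Using $(G^{-1}+P)^{-1}=G-G(1+PG)^{-1}PG$, we find
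$$f^{\mathsf T}(1-T(\theta))^{-1}f=f^{\mathsf T}Gf+O(\delta+t^{1/2})=c_B^{-2}(\Gamma_{xx})_{11}+O(n^{-c}).$$
By Proposition 2, the imaginary part is $\pi\varrho_d+O(n^{-c})$.

Lemma 1 shows that $\mathcal L+Q_nQ_n^*>\frac32$, so $\|\operatorname{Im}R_\theta\|\lesssim t$. Each node has mass $\asymp\gamma$. The first term of (2) thus contributes $O(t/\gamma)=O(\delta)$ to the imaginary part of the diagonal kernel. Therefore
$$\sum_j\tilde\psi_j(x)^2\operatorname{Im}\frac1{E_j-\theta}=\pi\varrho_d+O(n^{-c}).$$

Every $k^2(E+i\eta)$ in the statement equals $k_1^2(1+t_*\sigma_0)$ for some admissible $k_1$ and some $t_*\asymp n^{\zeta/4}/k_1^d$. Rescaling gives the factor $E^{d/2-1}$. A polynomially fine net makes the estimate simultaneous. ∎

### 4.5 Proof of Theorem 3.1

The Poisson sample has exactly $n$ points with probability $\gtrsim n^{-1/2}$. So events of overwhelming probability transfer to the original sample. Also $m(M)=(1+O(\delta))V$, whence
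$$\mathrm{vol}\cdot\psi_j^2=(1+O(\delta))\,V\tilde\psi_j^2 .$$

The measure $\sum_j\tilde\psi_j(x)^2\delta_{E_j}$ has total mass $O(1/\gamma)$. By Proposition 3, it gives mass $O(\eta)$ to intervals of length $\eta$ in $[\frac12,2]$. Integrate Proposition 3 over $\mathcal I=(1,1+n^{\zeta/2}/V]$. The tails of the Poisson kernel contribute $O(\eta\log n+|\mathcal I|\eta/\gamma)$, so
$$\mathrm{vol}\sum_{E_j\in\mathcal I}\psi_j(x)^2=(1+O(n^{-c}))\,\varrho_d\,n^{\zeta/2}. \tag{19}$$
Averaging over nodes with weights $D_{xx}/\mathrm{vol}$ shows that the right side also counts the eigenvalues in $\mathcal I$. As $k$ varies, these intervals divide the admissible part of the spectrum into consecutive blocks of $\asymp n^{\zeta/2}$ eigenvalues. The formula in (ii) holds on each block.

It remains to bound the part of the spectrum below the first block, where $V=n^{d/(d+1)+\zeta/2}$. If $E_j\le1$, then $\tilde\psi_j=R_{E_j}Q_nQ_n^*\tilde\psi_j$. By Lemma 1 and Bessel's inequality,
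$$\sum_{E_j\le1}\tilde\psi_j(x)^2\lesssim\int\Omega(x,y)\sum_j|Q_n^*\tilde\psi_j(y)|^2dy\lesssim1 .$$
So there are $O(n^{d/(d+1)+\zeta/2})$ such eigenvectors, and their total contribution to $\mathrm{vol}\cdot S_I(x)$ obeys the same bound.

Summing the block counts shows that the number of eigenvalues below $k^2\varepsilon^2$ is $(1+o(1))\frac2d\varrho_dk^d$ whenever $k$ is admissible and $k^d\gg n^{d/(d+1)+\zeta/2}$. In particular, every deep index lies in a block.

An interval $I$ as in (ii) consists of full blocks, at most two partial blocks, and possibly some of the low eigenvectors. In the last case $|I|\gtrsim n^{d/(d+1)+\zeta}$. Everything other than the full blocks thus contributes $O(n^{-\zeta/2}|I|)$, which proves (ii). Part (i) follows from (19), and (iii) from the block counts. ∎

## 5 Further Comments

*The source of flatness.* In Lemma 2, a wave decays over a distance of $1/\gamma$ wavelengths, because the sample scatters it. This distance is smaller than the manifold exactly when $j\gg n^{d/(d+1)}$. Beyond that index the geodesic flow no longer matters, which is why no ergodicity is needed. For smaller indices we expect the answer to depend on $M$, and the theorem makes no claim about individual eigenvectors there.

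*Curves.* The assumption $d\ge2$ is used in Steps 3, 4 and 8. On a curve, such as the circle in the toy example of [1], we expect deep eigenvectors to be localized by sampling. This is not proved here.

*Remaining cases.* The proof requires a uniform sampling density and polynomially growing degrees. Non-uniform densities, bounded degrees, and the replacement of $n^{o(1)}$ by a logarithm are left open.

## Appendix A. Proof of Proposition 1(c)

Irregular samples contribute negligibly to expectations, and we ignore them. We first show that $\mathbb ET(x,y)$ is nearly a function of the distance alone.

Put $R=k^{1/(2d+14)}$. Fix $x,x'\in M$ and a linear isometry $O:T_xM\to T_{x'}M$. For $|v|\le R$, let $y=\exp_xv$ and $y'=\exp_{x'}Ov$.

In each of the two normal charts, replace the first coordinate by the integral of the volume density along it. This gives a volume-preserving map $\Phi$ on $B(x,5R)$. It is $(1+O(R^2/k^2))$-bi-Lipschitz and lies within $O(R^3/k^2)$ of $\exp_{x'}O\exp_x^{-1}$. Couple two Poisson samples so that they correspond under $\Phi$ on this ball, and identify functions through $\Phi$.

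Let $u=u_x$ for the first sample and $u'=u'_{y'}$ for the second. Let $\chi$ be a Lipschitz cutoff, equal to $1$ on $B(x,2R)$ and supported in $B(x,3R)$. Then
$$\begin{aligned}T(x,y)&\approx\int q_{y'}\chi u\,d\nu'=\mathfrak a'(\chi u,u')\approx\mathfrak a'(\chi u,\chi u')\\&\approx\mathfrak a(\chi u,\chi u')\approx\mathfrak a(u,\chi u')=\int q_x\chi u'\,d\nu\approx T'(x',y').\end{aligned}$$

Each step has error $O(R^4/k^2)$, for three reasons:

- By Lemma 1, inserting or removing $\chi$ costs $O(R^{-p})$ for every $p$.
- Under $\Phi$, the kernels of $Q$ and $Q^2$ change by $O(R^3/k^2)$, by (F1).
- Edges longer than $s\log n$ are negligible. The remaining weights, and hence $m$ and $\nu$, change by a relative amount $\prec R^2/k^2$.

Taking expectations gives $\mathbb ET(x,y)=\mathbb ET(x',y')+O(R^4/k^2)$.

Now fix $x$. Let $\varphi(v)$ be the rotational average of $(\mathbb ET-T_0)(x,\exp_xv)$, cut off smoothly near the injectivity radius. By (5), $\varphi$ is $O(\delta)$ in every Schwartz seminorm. So is
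$$T_1(\sigma)=\int\varphi(v)\cos(\sqrt\sigma\,v_1)\,dv,$$
and $T_1^\flat(|v|)=\varphi(v)$.

By (F1), the kernel of $\mathbb ET-T_0-T_1(\Lambda)$ is $O(R^4/k^2)$ for $r\le R$. For $r>R$ it is $O(r^{-p})$ for every $p$. Since $R^{d+7}=k^{1/2}$, both bounds are $O(k^{-3/2}\Omega)$. ∎

## Appendix B. Proof of Lemma 2

By the choice of $\Sigma$, the kernel $\Gamma^0$ is obtained by applying $c_B(1,\sqrt d\,\nabla)$ in each variable to $f(\Lambda)(x,y)$, where
$$f(\sigma)=\frac{U^2}{1-T_0-T_1-t_0U^2(\sigma_0+\sigma_1(\sigma-1))}.$$
The real function $(1-T_0-T_1)(\xi^2)$ has a single zero $\xi_*=1+O(\delta)$ on $[0,\infty)$, with derivative $2+O(\delta)$. Taylor expansion of the denominator gives
$$f(\xi^2)=\frac{c'\chi(\xi)}{\xi-\xi_0}+f_1(\xi),\qquad c'=\tfrac12+O(\delta),\qquad\xi_0=\xi_*+t_0\big(\tfrac{\sigma_0}2+O(\delta)\big).$$
Here $\chi$ is a smooth cutoff near $1$. The function $f_1$ decays rapidly and satisfies $|f_1^{(i)}|\lesssim(|\xi-\xi_*|+\gamma)^{-i}$.

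The Fourier transform of the measure on the unit sphere is $\sum_\pm e^{\pm ir}a_\pm(r)$ for $r\ge1$. The $a_\pm$ are symbols with $a_\pm=c_\pm r^{-(d-1)/2}(1+O(1/r))$ and $c_\pm\ne0$. Insert this into $f^\flat$.

By the residue theorem, the pole contributes a nonzero constant times $r^{-(d-1)/2}e^{i\xi_0r}$, with errors of the stated size. Each $r$-derivative multiplies this main term by $i\xi_0$.

Decompose $f_1$ dyadically around $\xi_*$. The piece at scale $b\ge\gamma$ contributes $O(b(1+br)^{-p}(1+r)^{-(d-1)/2})$. The sum over $b$ is again within the stated error.

By (1), the expansion (F1) applies to $f$. Its term of order $i\ge1$ has a symbol obeying the same bounds as $f$, multiplied by $(k^2\gamma)^{-i}$. The same dyadic estimate, with the loss of one logarithm, puts it in the error. The factor $h_0$ is harmless because $r^2/k^2\le\delta(\gamma r)^2$. Derivatives falling on $\nabla r$ gain a factor $1/r$. This proves the off-diagonal formula; for $r\le1$ it only asserts boundedness, which follows from the same decomposition of $f$.

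On the diagonal, (F1) gives
$$\Gamma^0_{xx}=c_B^2\varrho_d\int_0^\infty\mathrm{diag}(1,\sigma I_d)\,f(\sigma)\,\sigma^{d/2-1}d\sigma+O(\delta).$$
By the Sokhotski–Plemelj formula, this differs from $\Xi$ by $O(\delta+\gamma\log n)$. Decreasing the exponent in $\delta$ absorbs the logarithms. ∎
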